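# THE WORST CASE OF THE NONLINEAR PROXIMAL POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luque's nonlinear proximal point algorithm (NPA) seeks a zero of a maximal monotone map $T$ by solving $w^k\in Tz^k$, $c_kw^k\in S(z^{k-1}-z^k)$, where $S$ preserves directions. We determine how slowly the residual $w^k$ can decrease when no growth condition is put on $T$. We assume exact steps, a Hilbert space of dimension at least two, a zero within distance $R$ of $z^0$, parameters $c_k\ge c>0$, and $|y|\le\sigma(|x|)$ on the graph of $S$, where $\sigma$ is an increasing homeomorphism of $[0,\infty)$.

For every such $\sigma$, the largest possible number of steps with $|w^k|\ge\varepsilon$ is $\Lambda R^2$, up to an error of at most $1+2R/\sigma^{-1}(c\varepsilon)$. The coefficient $\Lambda$ is given by an explicit integral formula. For $\sigma(x)=x^s$ the worst residual after $N$ steps is asymptotic to $c^{-1}R^s(\kappa_s/N)^{s/2}$, with $\kappa_s=s^{-1/(s-1)}$ and $\kappa_1=1/e$. It is found exactly in three ranges. A plane rotation is extremal if $s\ge1$ and $N\ge2$. A motion along a line is extremal, and no rotation is, if $2\le N\le(\sqrt2-1)/s$. For each $s<1$ a rotation is again extremal for all sufficiently large $N$. For $s\ge1$ and $N\ge2$ the worst error in a saddle value is determined within a factor of two.

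**Key words.** monotone maps, proximal algorithms, lower bounds, worst case analysis, saddle functions

**Classifications.** AMS 47H05, 47J25, 65K05, 90C25.

## 1. Introduction.

Throughout, $H$ is a real Hilbert space of dimension at least two, with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. The map $T:H\to2^H$ is maximal monotone, and $\bar Z=T^{-1}(0)$ is nonempty. The Proximal Point Algorithm (PPA) approaches $\bar Z$ by the iteration $z^k=(I+c_kT)^{-1}z^{k-1}$ (Rockafellar 1976). Luque (1986) replaced the identity by a map $S$. In its exact form, his Nonlinear Proximal Point Algorithm (NPA) produces points $z^k$ and *residuals* $w^k$ with

$$w^k\in Tz^k,\qquad c_kw^k\in S(z^{k-1}-z^k),\qquad k=1,2,\dots$$

He takes $S$ from a class $\mathcal S$ of maximal monotone maps (ibid., def 2.11). The only property of this class needed for our upper bounds is that $y\in Sx$ implies $y=\lambda x$ for some $\lambda>0$.

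A *gauge* will be an increasing homeomorphism $\sigma$ of $[0,\infty)$. Given $\sigma$ and $c>0$, a run of the exact NPA is called *admissible* if

$$S\in\mathcal S,\qquad |y|\le\sigma(|x|)\ \text{ whenever } y\in Sx,\qquad c_k\ge c\ \text{ for all }k.$$

These are the hypotheses of Luque's global convergence theorem (ibid., th 2.12), with the bound on $S$ imposed everywhere instead of near zero. The basic case is $c_k=c$ and $S=S_\sigma$, where $S_\sigma x=\sigma(|x|)x/|x|$ and $S_\sigma0=0$. All our examples are of this kind. We write

$$\psi(g)=\sigma^{-1}(cg).$$

Luque proved that $w^k\to0$. If $\sigma(x)=x^s$, and $T^{-1}$ grows near zero at most like a power $t\ge1/s$, he showed that the order of convergence is at least $st$ (ibid., th 3.1). Thus a large $s$ gives any desired order. This estimate takes effect only after the residual has become small. We ask how long that can take, and hence how far the global theorem can be made quantitative.

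The known answer is

$$N\,\psi(|w^N|)^2\le d(z^0,\bar Z)^2. \tag{1.1}$$

It follows from proposition 2.9(3) of Luque (1986) and the fact that $|w^k|$ does not increase. For the PPA it goes back to Brézis and Lions (1978). For $\sigma(x)=x^s$ it gives $|w^N|=O(N^{-s/2})$, the order obtained for inexact large-step methods by Monteiro and Svaiter (2012) when $s=2$, and by Lin and Jordan (2023) for higher orders.

The closest earlier work is that of Gu and Yang (2020). For the PPA with constant parameter they proved

$$c^2|w^N|^2\le\frac1N\Big(1-\frac1N\Big)^{N-1}d(z^0,\bar Z)^2, \tag{1.2}$$

and showed that a plane rotation attains the bound when $N\ge2$. They used the performance estimation method introduced by Drori and Teboulle (2014). Yoon et al. (2026, §5.3) give a Lyapunov form of the proof.

Recent work on the NPA treats maps $S$ that do not preserve directions (Laude and Patrinos 2023), and function values in convex minimization (Nesterov 2023, Oikonomidis et al. 2023). Accelerated and anchored methods reduce the residual faster (Kim 2021, Jiang and Yoon 2026). They are different algorithms, and our lower bounds do not concern them. We know of no earlier sharp form of (1.1) for a nonlinear gauge.

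An NPA step is a PPA step whose parameter depends on the result of the step. The map $T$ therefore controls the parameters as well as the iterates, and the monotonicity conditions are no longer linear in the inner products of the steps. The answer changes accordingly: the limiting constant $1/e$ of (1.2) is special to $s=1$, and rotations are not always extremal.

Section 2 collects the basic inequalities and two examples. Section 3 treats an arbitrary gauge. The worst number of steps needed to reach a tolerance is bounded on both sides in terms of these two examples, and its leading term as $d(z^0,\bar Z)\to\infty$ is found (theorem 3.1).

Sections 4 and 5 treat $\sigma(x)=x^s$. Theorem 4.2 gives the exact worst residual for all $s\ge1$ and $N\ge2$. For $s<1$ the exact value is given when $N\le(\sqrt2-1)/s$ (theorem 5.1), and when $N$ exceeds a threshold $N_0(s)$ (theorem 5.2). We do not compute $N_0(s)$, and between these two ranges we obtain only upper and lower bounds. Section 6 applies the case $s\ge1$ to saddle values.

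## 2. Admissible runs.

We always place the origin at the point of $\bar Z$ nearest to $z^0$, and put

$$r_k=|z^k|,\qquad\rho_k=|z^{k-1}-z^k|,\qquad g_k=|w^k|,\qquad\psi_k=\psi(g_k),\qquad e_k=w^k/g_k,$$

the last when $g_k\neq0$. Thus $r_0=d(z^0,\bar Z)$.

**Proposition 2.1.** In an admissible run, $g_k$ is nonincreasing. If $g_N>0$, then for $1\le k\le N$

$$z^{k-1}=z^k+\rho_ke_k,\qquad\rho_k\ge\psi_k, \tag{2.1}$$

$$(z^k,e_k)\ge0,\qquad r_{k-1}^2\ge r_k^2+\rho_k^2, \tag{2.2}$$

and for $1\le k<N$

$$(e_k,e_{k+1})\ge\frac{g_{k+1}}{g_k},\qquad|e_k-e_{k+1}|^2\le2\log\frac{g_k}{g_{k+1}}. \tag{2.3}$$

*Proof.* The step $z^{k-1}-z^k$ is a positive multiple of $w^k$, and $cg_k\le c_kg_k\le\sigma(\rho_k)$. This gives (2.1). Monotonicity between $(z^k,w^k)$ and $(0,0)$ gives (2.2). Monotonicity between consecutive iterates gives $(w^k-w^{k+1},w^{k+1})\ge0$. Hence $g_{k+1}\le g_k$, and the first part of (2.3) holds. The second follows from $1-u\le\log(1/u)$. QED

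*Remark.* Our upper bounds use only (2.1) and the monotonicity of the pairs $(z^k,w^k)$ together with $(0,0)$. Since $\rho_k\le r_0$, the bound on $S$ is needed only for $|x|\le r_0$. When $\sigma(x)=x^s$, these properties survive the substitution of $(\alpha z^k,\alpha^sw^k)$ for $(z^k,w^k)$, for any $\alpha>0$. We call this *rescaling*.

In the two examples, $S=S_\sigma$ and $c_k=c$.

**Example 2.2 (the line).** Let $T$ be the subdifferential of $\varepsilon|\cdot|$, and let $z^0=Re$ with $|e|=1$. Then $z^k=(R-k\psi(\varepsilon))e$ and $w^k=\varepsilon e$ for $1\le k\le R/\psi(\varepsilon)$.

**Example 2.3 (the rotation).** Let $J$ be a quarter turn of a plane $H_0\subseteq H$, and let $\omega>0$. Let $T$ be linear, equal to $\omega J$ on $H_0$ and to $\omega I$ on $H_0^\perp$. Then $\bar Z=\{0\}$. If $z^0\in H_0$, the iterates stay in $H_0$, each step is orthogonal to its end point, and

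$$g_k=\omega r_k,\qquad r_{k-1}^2=r_k^2+\psi(\omega r_k)^2. \tag{2.4}$$

This map satisfies Luque's growth condition globally with $t=1$. For $\sigma(x)=x^s$, $s>1$, the run therefore converges with order at least $s$ in the end.

## 3. Arbitrary gauges.

For $\varepsilon,R>0$, let $n(\varepsilon,R)$ be the supremum, over admissible runs with $d(z^0,\bar Z)\le R$, of the number of indices $k\ge1$ with $|w^k|\ge\varepsilon$. Define

$$\phi(g)=\frac1{g^2}\int_\varepsilon^g\frac{2u\,du}{\psi(u)^2}\quad(g\ge\varepsilon),\qquad\Lambda=\max_{g\ge\varepsilon}\phi(g).$$

The maximum exists, since $\psi(g)\to\infty$ implies $\phi(g)\to0$.

**Theorem 3.1.** For every gauge $\sigma$ and all $c,\varepsilon,R>0$,

$$\Big\lfloor\max\Big\{\Lambda R^2,\ \frac R{\psi(\varepsilon)}\Big\}\Big\rfloor\ \le\ n(\varepsilon,R)\ \le\ \Lambda R^2+\frac{2R}{\psi(\varepsilon)}.$$

In particular, $n(\varepsilon,R)/R^2\to\Lambda$ as $R\to\infty$.

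*Proof.* For $g\ge\varepsilon$ put

$$\Phi(g)=\max_{\varepsilon\le u\le g}\phi(u),\qquad\Delta(g)=\max\{\psi(g)^{-2}-\Phi(g),0\}.$$

Then $\psi^2(\Phi+\Delta)\ge1$. The function $\psi\Delta=\max\{1/\psi-\psi\Phi,0\}$ is nonincreasing and at most $1/\psi(\varepsilon)$. We claim that

$$\Phi(g)-\Phi(g')\ge2\Delta(g)\log(g/g'),\qquad\varepsilon\le g'\le g. \tag{3.1}$$

This is clear if $\Delta(g)=0$. Otherwise, for $\varepsilon\le u\le g$,

$$\phi'(u)=\frac2u\big(\psi(u)^{-2}-\phi(u)\big)\ge\frac{2\Delta(g)}u>0.$$

Thus $\Phi=\phi$ on $[\varepsilon,g]$, and integration gives (3.1).

Consider an admissible run with $r_0\le R$ and $g_N\ge\varepsilon$. For $1\le k\le N$ write

$$\Phi_k=\Phi(g_k),\qquad\Delta_k=\Delta(g_k),\qquad a_k=\psi_k\Delta_k,\qquad h_k=(z^{k-1},e_k).$$

Then $0\le a_1\le\dots\le a_N\le1/\psi(\varepsilon)$ and $\rho_k\le h_k\le R$. For $k<N$ one has $(z^k,e_{k+1}-e_k)=h_{k+1}-h_k+\rho_k$. By (3.1), (2.3), and the inequality $u^2\ge2\psi_ku-\psi_k^2$,

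$$\begin{aligned}r_k^2(\Phi_k-\Phi_{k+1})&\ge\Delta_kr_k^2|e_{k+1}-e_k|^2\\&\ge\Delta_k(h_{k+1}-h_k+\rho_k)^2\\&\ge\Delta_k\psi_k^2+2a_k(h_{k+1}-h_k).\end{aligned}$$

Adding $(r_{k-1}^2-r_k^2)\Phi_k\ge\psi_k^2\Phi_k$, we obtain

$$r_{k-1}^2\Phi_k-r_k^2\Phi_{k+1}\ge1+2a_k(h_{k+1}-h_k).$$

Hence the numbers $F_k=r_{k-1}^2\Phi_k+2a_kh_k+2R(a_N-a_k)$ satisfy

$$F_k-F_{k+1}\ge1+2(a_{k+1}-a_k)(R-h_{k+1})\ge1.$$

Also $F_N\ge\psi_N^2(\Phi_N+2\Delta_N)\ge1$. Therefore $N\le F_1\le\Lambda R^2+2Ra_N$, which proves the upper bound.

Example 2.2 gives $n(\varepsilon,R)\ge\lfloor R/\psi(\varepsilon)\rfloor$. Now let $g^*>\varepsilon$ maximize $\phi$, and take example 2.3 with $r_0=R$ and $\omega=g^*/R$. Let $m\ge1$ be the first index with $\omega r_m<\varepsilon$. It is finite by the upper bound. By (2.4), the integral of $2r/\psi(\omega r)^2$ over $[r_k,r_{k-1}]$ is at most one. Thus

$$m\ge\int_{r_m}^R\frac{2r\,dr}{\psi(\omega r)^2}>\int_{\varepsilon/\omega}^R\frac{2r\,dr}{\psi(\omega r)^2}=\Lambda R^2,$$

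and $n(\varepsilon,R)\ge m-1\ge\lfloor\Lambda R^2\rfloor$. QED

*Remark.* One has $\Lambda\ge\phi(2\varepsilon)\ge\frac34\psi(2\varepsilon)^{-2}$. If $\psi(2\varepsilon)=O(\psi(\varepsilon))$, it follows that $n(\varepsilon,R)\sim\Lambda R^2$ also for fixed $R$ and $\varepsilon\to0$.

From now on $\sigma(x)=x^s$ with $s>0$, and $p=1/s$, so that $\psi(g)=(cg)^p$. A constant factor in $\sigma$ can be absorbed in $c$. Let $W_N(s)$ be the least number such that every admissible run satisfies

$$c\,|w^N|\le\big(W_N(s)\,d(z^0,\bar Z)\big)^s,\qquad\text{that is,}\qquad\psi_N\le W_N(s)\,r_0.$$

Inequality (1.1) says that $W_N(s)\le N^{-1/2}$.

**Corollary 3.2.** Let $\kappa_s=s^{-1/(s-1)}$ for $s\ne1$, and $\kappa_1=1/e$. For all $s>0$ and $N\ge1$,

$$\max\Big\{\sqrt{\frac{\kappa_s}N},\ \frac1N\Big\}\le W_N(s)\le\sqrt{\frac{\kappa_s}N}+\frac2N.$$

*Proof.* With $v=g^2/\varepsilon^2$,

$$\psi(\varepsilon)^2\phi(g)=\frac{v^{1-p}-1}{(1-p)v}.$$

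The maximum is at $v^{1-p}=s$ and equals $\kappa_s$. For $s=1$ the right side is $(\log v)/v$, with maximum $1/e$. Hence $\Lambda=\kappa_s/\psi(\varepsilon)^2$.

The lower bounds follow from theorem 3.1 on choosing $R$ so that $\Lambda R^2=N$ or $R=N\psi(\varepsilon)$. For the upper bound take $\varepsilon=g_N>0$ and $R=r_0$. The ratio $u=\psi_N/r_0$ then satisfies $Nu^2\le\kappa_s+2u$, so $u\le(1+\sqrt{1+\kappa_sN})/N$. QED

*Remark.* As $N\to\infty$, (1.1) overstates the worst residual by the factor $\kappa_s^{-s/2}$. This factor is $2$ for $s=2$, and is asymptotic to $\sqrt s$ for large $s$.

## 4. Exponents $s\ge1$.

We first set up a comparison with the rotation, valid for every $s>0$. Fix $N\ge2$. Given $\tau_N>0$, define backwards

$$M_k=\sqrt{1+\tau_k^2},\qquad\tau_{k-1}=\tau_kM_k^{p-1},\qquad\hat r_N=1,\qquad\hat r_{k-1}=M_k\hat r_k. \tag{4.1}$$

Then $\tau_k\hat r_k=\tau_N\hat r_k^{\,p}=\psi(\omega\hat r_k)$ with $\omega=\tau_N^s/c$. By (2.4), the $\hat r_k$ are the radii of a run of example 2.3. We call this run a *spiral*. To it we attach the positive numbers

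$$\Pi_k=\prod_{j=1}^k\frac{1+p\tau_j^2}{1+\tau_j^2},\qquad m_k=\frac{\Pi_{k-1}\tau_k^2}{1+\tau_k^2}=\frac{\Pi_k\tau_k^2}{1+p\tau_k^2},\qquad\Theta_k=\sum_{j=1}^km_j,$$

with $\Pi_0=1$ and $\Theta_0=0$. By induction $\Pi_k=1+(p-1)\Theta_k$, and consequently

$$p\Theta_{k-1}+1-\Theta_k=\Pi_{k-1}-m_k=m_k/\tau_k^2. \tag{4.2}$$

As $\tau_N$ increases from $0$ to $\infty$, so does each $\tau_k$. Hence $\Theta_N$ increases continuously and strictly from $0$ to $1+p+\dots+p^{N-1}$. For $0<\theta\le1$ there is therefore exactly one spiral with $\Theta_N=\theta$. We call it *$\theta$-balanced*.

For the $1$-balanced spiral put

$$V_N(s)=\frac{\tau_N}{\hat r_0}=\tau_N\prod_{k=1}^N(1+\tau_k^2)^{-1/2}.$$

This is its ratio $\psi_N/r_0$, so $W_N(s)\ge V_N(s)$. If $s\ne1$, its parameter $\tau_N$ is the unique positive root of

$$\prod_{k=1}^N\frac{1+p\tau_k^2}{1+\tau_k^2}=p. \tag{4.3}$$

If $s=1$, then $\tau_k^2=1/(N-1)$, and $V_N(1)^2$ is the constant in (1.2).

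Now take any admissible run with $g_N>0$, and measure it against the $\theta$-balanced spiral:

$$X_k=\frac{z^k}{\hat r_k},\qquad Y_k=\frac{\psi_k}{\tau_k\hat r_k}\,e_k,\qquad\delta_k=\frac{\rho_k-\psi_k}{\hat r_k},$$

$$x_k=|X_k|^2,\qquad y_k=|Y_k|^2,\qquad b_k=(X_k,Y_k),\qquad b_k'=b_k+\delta_k|Y_k|.$$

By proposition 2.1, $b_k'\ge b_k\ge0$, and

$$M_kX_{k-1}=X_k+\delta_ke_k+\tau_kY_k,\qquad M_k(X_{k-1},Y_k)=b_k'+\tau_ky_k. \tag{4.4}$$

For $2\le k\le N$ define

$$q_k=\frac{|Y_k|}{|Y_{k-1}|},\qquad E_k=M_k(e_{k-1},e_k)-q_k^s,\qquad D_k=M_kY_k-Y_{k-1}-\tau_kX_{k-1},$$

$$I_k=s(y_{k-1}-y_k)+\tau_k^2(x_{k-1}-y_k)+2\tau_k(b_{k-1}-b_k').$$

Since $|Y_k|^s=g_k/(\omega\hat r_k)$, we have $q_k^s=M_kg_k/g_{k-1}$. Thus $q_k\le M_k^p$, and $E_k\ge0$ by (2.3).

**Proposition 4.1.** Let $s>0$ and $\chi(q)=2q^{1+s}-(1+s)q^2-(1-s)$. Then

$$I_k=|D_k|^2+y_{k-1}\big(2q_kE_k+\chi(q_k)\big), \tag{4.5}$$

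and

$$x_0-(1-\theta)x_N-\theta y_N\ \ge\ p\sum_{k=2}^N\Theta_{k-1}I_k+2\sum_{k=1}^N\mu_kb_k+2\sum_{k=1}^N\frac{m_k}{\tau_k}(b_k'-b_k). \tag{4.6}$$

Here $\mu_N=m_N/\tau_N$, and for $k<N$

$$\mu_k=(1-\Theta_{k+1})\tau_{k+1}+\Pi_k\Big[\frac{\tau_k}{1+p\tau_k^2}-\frac{\tau_{k+1}}{1+\tau_{k+1}^2}\Big]. \tag{4.7}$$

*Proof.* Expanding with the help of (4.4),

$$|D_k|^2+2M_k(Y_{k-1},Y_k)=(1-\tau_k^2)y_k+y_{k-1}+\tau_k^2x_{k-1}+2\tau_k(b_{k-1}-b_k').$$

Subtract $(1+s)y_k+(1-s)y_{k-1}$, and use $M_k(Y_{k-1},Y_k)=y_{k-1}q_k(E_k+q_k^s)$. This gives (4.5).

Next take squared norms in the first equation of (4.4). As $|X_k+\delta_ke_k|\ge|X_k|$,

$$x_{k-1}-x_k+\tau_k^2(x_{k-1}-y_k)-2\tau_kb_k'\ge0.$$

Multiply by $1-\Theta_k\ge0$ and add $p\Theta_{k-1}I_k$ to both sides. With $U_k=(1-\Theta_k)x_k+\Theta_ky_k$ and (4.2), the result is

$$U_{k-1}-U_k\ge p\Theta_{k-1}I_k+2\frac{m_k}{\tau_k}b_k'-2p\Theta_{k-1}\tau_kb_{k-1}.$$

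For $k=1$, the terms containing $\Theta_0$ are omitted. Summation gives (4.6) with $\mu_k=m_k/\tau_k-p\Theta_k\tau_{k+1}$ for $k<N$. By (4.2) at the index $k+1$, this equals (4.7). QED

**Theorem 4.2.** Let $s\ge1$, $N\ge2$, and $0<\theta\le1$, and let $\tau_N$, $\hat r_0$ belong to the $\theta$-balanced spiral. Every admissible run satisfies

$$r_N^{1-\theta}\,\psi_N^{\theta}\le\frac{\tau_N^\theta}{\hat r_0}\,r_0,$$

and the spiral gives equality. In particular, $W_N(s)=V_N(s)$.

*Proof.* We may assume $g_N>0$. Since $(1+s)/2\ge1$, Bernoulli's inequality applied to $q^2$ gives $\chi\ge0$. Thus $I_k\ge0$.

For $k<N$ write $\tau=\tau_{k+1}$ and $M=M_{k+1}$. As $p\le1$,

$$\tau\Big(\frac1{\tau_k}+p\tau_k\Big)=M^{1-p}+p\tau^2M^{p-1}\le1+\frac{1-p}2\tau^2+p\tau^2\le1+\tau^2.$$

So the bracket in (4.7) is nonnegative, and all $\mu_k\ge0$. By (4.6),

$$x_N^{1-\theta}y_N^\theta\le(1-\theta)x_N+\theta y_N\le x_0,$$

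which is the assertion. On the spiral itself $x_k=y_k=1$. QED

*Remark.* Writing a bound as a sum of squares and weighted monotonicity inequalities is the usual device of performance estimation. For $s=1$ the above is a certificate of the kind found by Gu and Yang (2020).

## 5. Exponents $s<1$.

For $s<1$ the function $\chi$ is negative except at $q=1$, and the preceding proof fails. So does its conclusion, when $N$ is small compared with $1/s$.

**Theorem 5.1.** If $Ns\le\sqrt2-1$, then $W_N(s)=1/N$. Every admissible run with $\psi_N=r_0/N>0$ has $w^1=\dots=w^N$. In particular, if also $N\ge2$, no run of example 2.3 is extremal.

*Proof.* Example 2.2 attains the ratio $1/N$. Take any admissible run with $g_N>0$, rescaled so that $\psi_N=1$. By (2.3),

$$|e_i-e_{i+1}|^2\le2s\log\frac{\psi_i}{\psi_{i+1}}\le2s\,\psi_i\Big(\frac1{\psi_{i+1}}-\frac1{\psi_i}\Big),$$

and the second inequality is strict if $g_i>g_{i+1}$. Put $L_k=\sum_{i=k}^{N-1}\psi_i$. The Cauchy–Schwarz inequality gives $|e_k-e_N|^2\le2sL_k(1-1/\psi_k)$, that is,

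$$\psi_k(e_k,e_N)\ge(1-sL_k)\psi_k+sL_k.$$

Let $j\ge1$ be the least index with $sL_j\le1$. For $k\ge j$ the right side is at least one. Hence, by (2.1) and (2.2),

$$r_0\ge(z^{j-1},e_N)\ge\sum_{k=j}^N\psi_k(e_k,e_N)\ge\sum_{k=j}^N\big[(1-sL_k)\psi_k+sL_k\big].$$

If $j=1$, then $r_0\ge N$. Equality forces all $g_k$ to agree, and then all $e_k$ agree by (2.3).

If $j>1$, then $0\le p-L_j<\psi_{j-1}$. Discard the terms $sL_k$ and the term $k=N$, which equals one. Then

$$r_0>\sum_{k=j}^{N-1}(1-sL_k)\psi_k=\frac p2-\frac1{2p}\Big[(p-L_j)^2+\sum_{k=j}^{N-1}\psi_k^2\Big]\ge\frac p2-\frac{r_0^2}{2p},$$

where the last step uses (2.2). Therefore $r_0>(\sqrt2-1)p\ge N$. QED

*Remark.* By corollary 3.2 the line is no longer extremal once $N>1/\kappa_s$. As $s\to0$, $1/\kappa_s\sim1/s$. The range in theorem 5.1 thus has the correct order.

For large $N$ the rotation is again exactly extremal. Besides the sign of $\chi$ there is a second obstacle, since $\mu_{N-1}$ is then negative. We overcome it by using monotonicity between iterates two steps apart.

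**Theorem 5.2.** For each $s\in(0,1)$ there is $N_0(s)$ such that $W_N(s)=V_N(s)$ for all $N\ge N_0(s)$.

*Proof.* We use the $1$-balanced spiral and write $\tau=\tau_N$. The constants $C$, and those implied by $O(\cdot)$, depend only on $s$. Throughout, $N$ is large.

*(1) The spiral.* Since $p>1$, the $\tau_k$ decrease with $k$. So do the factors in (4.3), which all exceed one. The last factor is at most $p^{1/N}$, so $\tau\to0$ as $N\to\infty$. The second is at most $\sqrt p$, so $\tau_2\le1$.

For $k\ge2$ the $k$th factor is then at least $1+(p-1)\tau_k^2/2$, and (4.3) gives $\sum_{k\ge2}\tau_k^2\le2$. Hence $\hat r_1\le C$ and $\tau_1=\tau\hat r_1^{\,p-1}\le C\tau$. It follows that

$$\tau\le\tau_k\le C\tau,\quad1\le\hat r_k\le C,\quad1\le\Pi_k\le p,\quad\frac{\tau^2}2\le m_k\le C\tau^2,\quad\frac{m_k}{\tau_k}\ge\frac\tau2.$$

The bracket in (4.7) is $O(\tau^3)$. Thus

$$2\mu_N\ge\tau,\qquad2\mu_{N-j}\ge(j-C)\tau^3\quad(1\le j<N). \tag{5.1}$$

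Suppose that for arbitrarily large $N$ some admissible run has $\psi_N>V_N(s)r_0$. Rescale it so that $y_N=1>x_0$. Since $r_k\le r_0$ and $\psi_k\ge\psi_N$,

$$x_k\le C,\qquad y_k\ge1/C\qquad\text{for all }k. \tag{5.2}$$

*(2) A single step.* Fix $k\ge2$, and write $y=y_{k-1}$ and $\beta=b_{k-1}+b_k'$. We have $q_k\le1+C\tau^2$, $x_{k-1}\le Cy$, and, by (4.4), $\beta\le Cy$. Therefore

$$I_k=sy(1-q_k^2)+O(\tau)y.$$

Call $k$ *regular* if $I_k\le\tau y$. For such $k$, $|I_k|\le C\tau y$ and $|q_k-1|\le C\tau$.

Let $k$ be regular. By (4.4),

$$(D_k,X_{k-1})=b_k'-b_{k-1}-\tau_k(x_{k-1}-y_k). \tag{5.3}$$

Hence $u=|b_k'-b_{k-1}|$ satisfies $u\le C\tau y+C\sqrt y\,|D_k|$. Now $u\le A+B$ implies $u^2\le2Au+B^2$, and $u\le\beta$. So

$$u^2\le Cy(\tau\beta+|D_k|^2).$$

Substituting (5.3) in the definition of $I_k$ gives

$$sy(1-q_k^2)=I_k+\tau_k(b_k'-b_{k-1})+\tau_k(D_k,X_{k-1}).$$

Squaring and dividing by $y$,

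$$y(q_k-1)^2\le C\big(\tau|I_k|+\tau^3\beta+\tau^2|D_k|^2\big). \tag{5.4}$$

Put $G_k=|D_k|^2+yE_k+y(q_k-1)^2$. Since $\chi(1)=\chi'(1)=0$, we have $\chi(q_k)\ge-C(q_k-1)^2$. So (4.5) gives $G_k\le I_k+Cy(q_k-1)^2$. For small $\tau$, (5.4) turns this into

$$\tfrac12G_k\le I_k+\tfrac12|I_k|+C\tau^3\beta.$$

For either sign of $I_k$ it follows that

$$I_k\ge\tfrac13G_k-C\tau^3(b_{k-1}+b_k'). \tag{5.5}$$

If $k$ is not regular, define $G_k=\tau y_{k-1}$. Then (5.5) holds trivially.

Insert (5.1) and (5.5) in (4.6). For some $C_0\ge1$ depending only on $s$,

$$\frac13\sum_{k=2}^N\Theta_{k-1}G_k+\frac\tau2b_N+\frac\tau2\sum_{k=1}^N(b_k'-b_k)+\tau^3\sum_{j=1}^{N-1}(j-C_0)b_{N-j}<0. \tag{5.6}$$

*(3) The last steps.* Fix an integer $K\ge2C_0$, depending only on $s$. Let $\bar b$ and $\bar y$ be the maxima of $b_k$ and $y_k$ over $N-K\le k\le N$. Only the terms with $j<C_0$ in (5.6) can be negative. So $\bar b>0$, and

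$$b_N\le C\tau^2\bar b,\qquad\sum_{j=1}^K(j-C_0)b_{N-j}<0. \tag{5.7}$$

For $N-K<k\le N$ we have $\Theta_{k-1}\ge1/2$. Hence (5.6) also gives $G_k\le C\tau^3\bar b$ and $b_k'-b_k\le C\tau^2\bar b$.

All these $k$ are regular. Indeed, $\bar b\le C\bar y$ by (5.2). An irregular $k$ in this range thus has $y_{k-1}\le C\tau^2\bar y$, while a regular one has $y_{k-1}\le(1+C\tau)y_k$. Starting from $y_N=1$, we get

$$\bar y\le(1+C\tau)^K\max\{1,C\tau^2\bar y\},$$

so $\bar y\le2$. An irregular $k$ would then have $y_{k-1}\le C\tau^2$, contrary to (5.2).

Consequently $\bar b\le C$. Also $y_k=1+O(\tau)$ and $\hat r_k=1+O(\tau^2)$ for $N-K\le k\le N$, and

$$|D_k|^2+E_k+(q_k-1)^2\le C\tau^3\bar b,\qquad\delta_k\le C\tau^2\bar b\qquad(N-K<k\le N). \tag{5.8}$$

*(4) Iterates two steps apart.* Let $N-K<k<N$ and $\nu=\tau_k/\tau_{k+1}$. Put

$$(\alpha_{k-1},\alpha_k,\alpha_{k+1})=(1,\,-1-\nu,\,\nu M_{k+1}^2)=(1,-2,1)+O(\tau^2).$$

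Sums over $i$ will run over $k-1,k,k+1$. We have $\sum\alpha_i=\tau_k\tau_{k+1}$. Let $u^i=\hat r_iY_i$ and $v^i=w^i/\omega=|Y_i|^{s-1}u^i$. Then

$$z^{i-1}-z^i=\tau_iu^i+\hat r_i\delta_ie_i,\qquad\hat r_{i-1}D_i=M_i^2u^i-u^{i-1}-\tau_iz^{i-1}.$$

From these relations,

$$\sum\alpha_iz^i=-\tau_k\hat r_kD_{k+1}+O(\delta_k+\delta_{k+1}),$$

$$\sum\alpha_iu^i=\nu\hat r_kD_{k+1}-\hat r_{k-1}D_k+O(\delta_k).$$

The three factors $|Y_i|^{s-1}$ differ from each other by $O(|q_k-1|+|q_{k+1}-1|)$. By (5.8), both $\sum\alpha_iz^i$ and $\sum\alpha_iv^i$ therefore have norm $O(\tau^{3/2}\bar b^{1/2})$.

Let $Q_{il}=(z^i-z^l,v^i-v^l)$, which is nonnegative by monotonicity. Expansion gives the identity

$$\Big(\sum\alpha_i\Big)\sum\alpha_i(z^i,v^i)=\Big(\sum\alpha_iz^i,\sum\alpha_iv^i\Big)+\sum_{i<l}\alpha_i\alpha_lQ_{il}.$$

The first term on the right is $O(\tau^3\bar b)$. For $i=k,k+1$, so is $Q_{i-1,i}=\rho_i|v^{i-1}|E_i/M_i$. The remaining term $\alpha_{k-1}\alpha_{k+1}Q_{k-1,k+1}$ is nonnegative. On the left,

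$$(z^i,v^i)=\hat r_i^2|Y_i|^{s-1}b_i=(1+O(\tau))b_i.$$

Dividing by $\tau_k\tau_{k+1}$, we obtain

$$b_{k-1}-2b_k+b_{k+1}\ge-C\tau\bar b. \tag{5.9}$$

*(5) Conclusion.* Let $N\to\infty$ along a subsequence on which $b_{N-j}/\bar b\to\gamma_j$ for $0\le j\le K$. The $\gamma_j$ are nonnegative, with maximum one. By (5.7), $\gamma_0=0$, and by (5.9) the sequence is convex. Hence it is nondecreasing. Chebyshev's sum inequality gives

$$\sum_{j=1}^K(j-C_0)\gamma_j\ge\Big(\frac{K+1}2-C_0\Big)\sum_{j=1}^K\gamma_j>0,$$

which contradicts (5.7). QED

*Remark.* Whether $W_N(s)=\max\{1/N,V_N(s)\}$ for all $s<1$ and $N\ge2$ is left open.

## 6. Application to saddle functions.

Let $L$ be a closed proper convex-concave function on $H=H_1\times H_2$, with a saddle point and saddle value $\bar L$. Let $T$ be the associated maximal monotone map, whose values are the pairs $(u,-v)$ with $(u,v)\in\partial L$. Luque (1986, th 5.1) bounds $|L(z^N)-\bar L|$ in terms of the distance to the solutions, and obtains a rate from a growth condition. Without that condition, the best possible bound is determined within a factor of two by the next result.

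**Theorem 6.1.** Let $s\ge1$ and $N\ge2$. Put $\Gamma_N=\tau_N^s/\hat r_0^{\,1+s}$, computed for the $\theta$-balanced spiral with $\theta=s/(1+s)$. Every admissible run satisfies

$$|L(z^N)-\bar L|\le c^{-1}\Gamma_N\,d(z^0,\bar Z)^{1+s}.$$

For a bilinear function on $\mathbb R\times\mathbb R$ and a suitable $z^0\notin\bar Z$, the left side equals one half of the right side. Moreover,

$$e^{-(1+s)/2}N^{-s/2}\le\Gamma_N\le N^{-s/2}.$$

*Proof.* Write $z^N=(\xi,\eta)$ and $w^N=(u,-v)$, with the nearest saddle point to $z^0$ at the origin. The subgradient and saddle point inequalities give

$$\bar L+(v,\eta)\le L(\xi,0)+(v,\eta)\le L(\xi,\eta)\le L(0,\eta)+(u,\xi)\le\bar L+(u,\xi).$$

Hence $|L(z^N)-\bar L|\le g_Nr_N$. Theorem 4.2, raised to the power $1+s$, gives

$$c\,g_Nr_N\le\Gamma_Nr_0^{1+s}. \tag{6.1}$$

For $L(\xi,\eta)=\omega\xi\eta$, the map $T$ is that of example 2.3. Take the $\theta$-balanced spiral, for which (6.1) is an equality, and turn it about the origin until $z^N$ lies on the line $\xi=\eta$. Then $L(z^N)-\bar L=\omega r_N^2/2=g_Nr_N/2$.

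Applying (1.1) and $r_N\le r_0$ to this spiral gives $\Gamma_N\le N^{-s/2}$. Finally, the spiral with $\tau_N=N^{-1/2}$ has $\tau_k\le N^{-1/2}$ for all $k$, and so $\hat r_0^2\le e$. Applying (6.1) to it gives the lower bound on $\Gamma_N$. QED

*Remark.* In convex minimization with bounded level sets, the NPA with $S=S_\sigma$ and constant $c_k$ has error $O(N^{-s})$ in the values (Nesterov 2023, Oikonomidis et al. 2023, th 3.3). For saddle values the exponent is exactly half of this. Golowich et al. (2020) proved the related order $N^{-1/2}$ for the last-iterate gap in smooth saddle problems, which corresponds to $s=1$.

## REFERENCES

[1] H. Brézis and P.-L. Lions (1978), Produits infinis de résolvantes. Israel J. Math. 29, 329-345.

[2] Y. Drori and M. Teboulle (2014), Performance of first-order methods for smooth convex minimization: a novel approach. Math. Programming 145, 451-482.

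[3] N. Golowich, S. Pattathil, C. Daskalakis, and A. Ozdaglar (2020), Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. arXiv:2002.00057.

[4] G. Gu and J. Yang (2020), Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. SIAM J. Optimization 30, 1905-1921. See also arXiv:1904.05495.

[5] R. Jiang and T. Yoon (2026), Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212.

[6] D. Kim (2021), Accelerated proximal point method for maximally monotone operators. Math. Programming 190, 57-87.

[7] E. Laude and P. Patrinos (2023), Anisotropic proximal point algorithm. arXiv:2312.09834.

[8] T. Lin and M.I. Jordan (2023), Monotone inclusions, acceleration, and closed-loop control. Math. Operations Research 48, 2353-2382.

[9] J. Luque (1986), The nonlinear proximal point algorithm. Report LIDS-P-1598, Massachusetts Institute of Technology.

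[10] R.D.C. Monteiro and B.F. Svaiter (2012), Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. SIAM J. Optimization 22, 914-935.

[11] Yu. Nesterov (2023), Inexact accelerated high-order proximal-point methods. Math. Programming 197, 1-26.

[12] K.A. Oikonomidis, A. Bodard, E. Laude, and P. Patrinos (2023), Global convergence analysis of the power proximal point and augmented Lagrangian method. arXiv:2312.12205.

[13] R.T. Rockafellar (1976), Monotone operators and the proximal point algorithm. SIAM J. Control and Optimization 14, 877-898.

[14] T. Yoon, J.J. Suh, E.D.H. Nguyen, B. Ying, and S. Ma (2026), Toward a systematic understanding and interactive search of Lyapunov-style proofs in optimization. arXiv:2606.26077.
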